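# One Finite Distribution Bounds the Expected Value of Every Convex Function of a Bounded Random Vector

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $X$ be a bounded random vector in $\mathbb R^n$ with mean zero. We construct a random vector $Z$ with $O(\varepsilon^{-(n+1)/2})$ values such that $E\phi((1-\varepsilon)X)\le E\phi(Z)\le E\phi(X)$ for all convex $\phi$ at once. The constant depends only on $n$ and on an aspect ratio of $X$. The error of the lower bound $E\phi(Z)$ is at most $\varepsilon E[X\cdot\nabla\phi(X)]$. For each fixed $n$, the exponent is optimal in the worst case. It improves to $n/2$ if enough mass lies near the boundary of the convex hull of the support, and no bounded density allows a smaller exponent. For the normal distribution, order $\varepsilon^{-(n+1)/2}$ values are necessary and sufficient for the gradient form of the bound.

**Keywords:** Bounds, Convex Functions, Convex Order, Stochastic Programs, Moment Measures

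## 1. INTRODUCTION

A stochastic program involves a different convex function of its random data for each decision. One therefore wants a single finite distribution that bounds the expectations of all convex functions. We ask how many points such a distribution needs.

The classical bounds of this kind are the lower bound of Jensen [1906] and the upper bound of Edmundson [1956] and Madansky [1959]. They were refined by Ben-Tal and Hochman [1972], Gassmann and Ziemba [1986] and Birge and Wets [1986], among others. Later constructions that respect the convex order include those of Pagès and Wilbertz [2012], Alfonsi, Corbetta and Jourdain [2020], Jourdain and Pagès [2022] and Massa and Siorpaes [2022].

With $N$ points, quantization gives an error of order $N^{-1/n}$ for Lipschitz functions and $N^{-2/n}$ for functions with Lipschitz gradient. The order $N^{-2/n}$ also holds for uniformly bounded convex functions under the uniform distribution on a cube (Katscher, Novak and Petras [1996]). For $n\ge5$ it follows for uniformly Lipschitz convex functions from the entropy estimate of Bronshtein [1976]. All these errors scale with a global norm of $\phi$. They say little when $\phi$ is steep or when its expectation comes from a rare event.

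Birge and Teboulle [1989] need no such norm. They prove $E\phi(X)\le E[X\cdot\nabla\phi(X)]-\phi^*(E\nabla\phi(X))$, where $\phi^*$ is the conjugate. For $EX=0$ this and Jensen's inequality give

$$\phi(0)\le E\phi(X)\le\phi(0)+\Gamma(\phi),\qquad \Gamma(\phi):=E[X\cdot\nabla\phi(X)].\tag{1.1}$$

They sharpen their bound by integration by parts and by conditioning, but give no rate of convergence.

We find, for fixed $n$, the worst-case cost of shrinking the width of (1.1) by a factor $\varepsilon$ for all $\phi$ simultaneously. For bounded $X$ we construct a finite $Z$ that lies between $(1-\varepsilon)X$ and $X$ in the convex order. No density or independence is assumed. A grid does this with order $\varepsilon^{-n}$ points. We show that order $\varepsilon^{-(n+1)/2}$ points suffice and can be necessary. We know of no earlier bound of this type with an exponent below $n$ for arbitrary bounded distributions.

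The proof writes $X$, after a preliminary rounding, as the gradient of a convex potential at a random point. This representation is due to Cordero-Erausquin and Klartag [2015] and, in the form used here, to Klartag [2017]; see also Huynh and Santambrogio [2020]. Our main tool says that close potentials have gradients that are close in the convex order. The stability estimates of Machado and Ramos [2025] and Bonnet and Rubinstein [2026] go in the opposite direction, from measures to potentials. We then discard most affine pieces of the potential, and count the remaining ones in the manner of Dudley [1974] and Bronshtein and Ivanov [1975].

Section 2 proves the comparison inequality, and Section 3 derives the finite bounds. Section 4 shows that no other finite distribution achieves a better exponent. Section 5 refines the count for regular distributions, Section 6 treats the normal distribution, and Section 7 concludes.

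## 2. A COMPARISON INEQUALITY IN $\mathbb R^n$

Convex functions are finite on $\mathbb R^n$ unless stated otherwise, and $\nabla\phi$ is any Borel choice of subgradients. For centered random vectors we write $X\preceq Y$ if $E\phi(X)\le E\phi(Y)$ for all convex $\phi$. By subtracting an affine function, we may assume $\phi\ge\phi(0)=0$ when checking this. In particular, $sX\preceq tX$ for $0\le s\le t$.

Fix $p=2n$. A *potential* is a convex Lipschitz function $\psi$ with $\psi(\theta)\ge c(1+|\theta|)$ for some $c>0$. Put $I_\psi=\int\psi^{-p-1}\,d\theta$. Let $\Theta$ have density $\psi^{-p-1}/I_\psi$, and define the bounded random vector

$$X_\psi=\nabla\psi(\Theta).$$

Let $v$ be a $C^1$ vector field of at most linear growth with $\operatorname{div}v\ge0$. Then

$$p\int\psi^{-p-1}\,v\cdot\nabla\psi\,d\theta=\int\psi^{-p}\operatorname{div}v\,d\theta.\tag{2.1}$$

To see this, integrate by parts on a ball of radius $t$. The boundary term is $O(t^{n-p})$, the left side converges absolutely, and the right side converges monotonically. Taking $v$ constant, and then $v=\theta$, gives

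$$EX_\psi=0,\qquad E[\Theta\cdot X_\psi]=\tfrac12E\psi(\Theta).\tag{2.2}$$

**Theorem 2.1** *Let $\psi,\chi$ be potentials with $\alpha\psi\le\chi\le\beta\psi$, where $\alpha,\beta>0$. Then*

$$X_\psi\preceq\lambda X_\chi,\qquad\lambda=\beta^p/\alpha^{p+1}.$$

**Proof.** Suppose first that $\psi$ and $\phi$ are smooth, with $\phi\ge\phi(0)=0$. The field $v=\nabla\phi(\nabla\psi)$ is bounded, and so is $\phi^*(v)=v\cdot\nabla\psi-\phi(\nabla\psi)$. Moreover,

$$\operatorname{div}v=\operatorname{tr}\big(\nabla^2\phi(\nabla\psi)\,\nabla^2\psi\big)\ge0,\qquad\phi^*(v)\ge-\phi(0)=0.\tag{2.3}$$

Put

$$A=\frac1p\int\psi^{-p}\operatorname{div}v\,d\theta,\qquad B=\int\psi^{-p-1}\phi^*(v)\,d\theta.$$

By (2.1), $I_\psi E\phi(X_\psi)=A-B$. In particular $A-B\ge0$.

The Fenchel inequality gives $\phi(\lambda\nabla\chi)\ge\lambda v\cdot\nabla\chi-\phi^*(v)$. Multiply by $\chi^{-p-1}$, integrate, and apply (2.1) to $\chi$. Both signs in (2.3) are used in the second inequality below:

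$$I_\chi E\phi(\lambda X_\chi)\ge\frac\lambda p\int\chi^{-p}\operatorname{div}v-\int\chi^{-p-1}\phi^*(v)\ge\lambda\beta^{-p}A-\alpha^{-p-1}B=\alpha^{-p-1}(A-B).$$

Since $I_\chi\le\alpha^{-p-1}I_\psi$, we obtain $E\phi(\lambda X_\chi)\ge E\phi(X_\psi)$.

A general convex $\phi$ is a locally uniform limit of smooth convex functions. For general $\psi$, take mollifications $\psi_k$. Then $\psi_k/\psi\to1$ uniformly, and $\nabla\psi_k\to\nabla\psi$ boundedly almost everywhere. So the theorem applies to $\psi_k$ with constants tending to $\alpha$ and $\beta$, and $E\phi(X_{\psi_k})\to E\phi(X_\psi)$ by dominated convergence. □

**Corollary 2.1** *If $\chi\le\psi\le(1+\delta)\chi$, then $Z=(1+\delta)^{-p}X_\chi$ satisfies $Z\preceq X_\psi\preceq(1+\delta)^{2p+1}Z$.*

**Proof.** Apply Theorem 2.1 twice, exchanging the roles of $\psi$ and $\chi$. □

**Remark 2.1** The identity $I_\psi E\phi(X_\psi)=A-B$ combines Remark 3.1 of Birge and Teboulle with an integration by parts like that in their Theorem 6.1. Fathi [2019] uses this integration by parts to construct Stein kernels. The new observation is that $A$ and $B$ are *separately* monotone in the weight. For positively homogeneous $\phi$ the term $B$ vanishes, and the argument reduces to the monotonicity of perimeter for convex sets.

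## 3. FINITE BOUNDS IN $\mathbb R^n$

Let $EX=0$ and $0<\varepsilon<1$. We call $Z$ an *$\varepsilon$-bracket* of $X$ if

$$(1-\varepsilon)X\preceq Z\preceq X.\tag{3.1}$$

We call $Z$ a *gradient $\varepsilon$-bracket* if, for every convex $\phi$,

$$E\phi(Z)\le E\phi(X)\le E\phi(Z)+\varepsilon\,\Gamma(\phi).\tag{3.2}$$

Let $N(X,\varepsilon)$ and $N_\nabla(X,\varepsilon)$ be the least numbers of values of such a $Z$. Both are invariant under invertible linear maps. Since $\phi((1-\varepsilon)x)\ge\phi(x)-\varepsilon x\cdot\nabla\phi(x)$, (3.1) implies (3.2), so $N_\nabla\le N$. A bracket also gives the upper bound $E\phi(X)\le E\phi(Z/(1-\varepsilon))$, which uses function values only.

For bounded $X$, put

$$R=\operatorname{ess\,sup}|X|,\qquad r=r(X)=\min_{|u|=1}E(u\cdot X)_+,\qquad M=R/r.$$

We have $r>0$ unless $X$ lies in a proper subspace, in which case one works in that subspace.

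**Theorem 3.1** *Let $X$ be bounded and centered, with $r>0$. For $0<\varepsilon<1$,*

$$N(X,\varepsilon)\le\left(\frac{432\,nM}{\varepsilon}\right)^{(n+1)/2}.$$

We need two lemmas. The first is the grid estimate, which alone gives order $\varepsilon^{-n}$.

**Lemma 3.1** *Partition the support of $X$ into finitely many Borel sets of diameter at most $d\le r/2$. Let $Y$ be the conditional mean of $X$ given its cell. Then $|X-Y|\le d$, $r(Y)\ge r/2$, and*

$$Y\preceq X\preceq(1+2d/r)Y.$$

**Proof.** Only the last relation needs proof. The compact convex set $\{E[gY]:g=g(Y),\ 0\le g\le1\}$ has support function $E(u\cdot Y)_+$, so it contains the ball of radius $r/2$. If $\phi\ge\phi(0)=0$ and $|x|\le r/2$, then for a suitable $g$,

$$\phi(x)\le E\phi(gY)\le E\phi(Y).$$

With $t=2d/r$, the vector $X/(1+t)$ is a convex combination of $Y$ and $(X-Y)/t$, and the latter has norm at most $r/2$. Hence $E\phi(X/(1+t))\le E\phi(Y)$. □

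The existence statement in the second lemma is a special case of Klartag's theorem. We include a proof because we need the estimates.

**Lemma 3.2** *Let $Y$ be centered, with distinct values $z_1,\dots,z_m$, probabilities $w_i>0$, and $r(Y)>0$. There are $b_i\ge0$ such that*

$$\psi(\theta)=\max_i\,(1-b_i+z_i\cdot\theta)$$

*is a potential, $X_\psi$ has the law of $Y$, and*

$$\psi(0)=1,\qquad\psi(\theta)\ge\max\{1,\ r(Y)|\theta|\},\qquad\sum_iw_ib_i\le1.\tag{3.3}$$

**Proof.** For $a\in\mathbb R^m$ with $\sum w_ia_i=1$, let $\psi_a(\theta)=\max_i(a_i+z_i\cdot\theta)$. Averaging the pieces gives $\psi_a\ge1$. Also $\psi_a(\theta)\ge\min_ia_i+r(Y)|\theta|$. Thus $\psi_a$ is a potential. We maximize $F(a)=\int\psi_a^{-p}\,d\theta$ over these $a$.

Translating $\theta$ preserves $F$ and the constraint. We may therefore assume that $\psi_a$ is least at $0$, with value $s=\max_ia_i\ge1$. Let $w=\min_iw_i$. From $\sum w_i(s-a_i)=s-1$ we get $s-s/w\le a_i\le s$. Hence

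$$\psi_a(\theta)\ge\max\{s,\ r(Y)|\theta|-s/w\},$$

and so $F(a)\le Cs^{n-p}$, with $C$ depending only on $Y$. A maximizing sequence is therefore bounded, and the continuous function $F$ attains its maximum.

Let $C_i$ be the set where the $i$th piece is largest. These sets overlap in null sets. By dominated convergence, the derivative of $F$ in a direction $e$ is $-p\sum_ie_i\int_{C_i}\psi_a^{-p-1}$. At the maximum it vanishes whenever $\sum w_ie_i=0$. So $\int_{C_i}\psi_a^{-p-1}$ is proportional to $w_i$, and $X_{\psi_a}$ has the law of $Y$.

Put $\psi(\theta)=\psi_a(s\theta)/s$. The law of the gradient is unchanged, $\min\psi=\psi(0)=1$, and $b_i=1-a_i/s\ge0$. Where the $i$th piece is largest, $\theta\cdot\nabla\psi=\psi-1+b_i$. Taking expectations and using (2.2),

$$\sum_iw_ib_i=1-\tfrac12E\psi(\Theta)\le1.$$

Finally, $(z_i\cdot\theta)_+\le\psi(\theta)-1+b_i$ for all $\theta$ and $i$. Averaging gives $r(Y)|\theta|\le\psi(\theta)$. □

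**Proof of Theorem 3.1.** Put

$$\delta=\frac{\varepsilon}{4n+2},\qquad\eta=\frac{\delta r}4,\qquad d=\frac\eta8.$$

Take $Y$ from Lemma 3.1 and $\psi$ from Lemma 3.2. Then $Y\preceq X\preceq(1+\delta)Y$ and $\psi(\theta)\ge r|\theta|/2$.

*Selecting pieces.* Start with $\chi_0\equiv1$. Suppose that the closed set $\{\psi\ge(1+\delta)\chi_{j-1}\}$ is not empty. Choose a point $\theta_j$ of least norm in it, and a piece $\ell_j$ of $\psi$ with $\ell_j(\theta_j)=\psi(\theta_j)$. Put $\chi_j=\max\{\chi_{j-1},\ell_j\}$.

Each step selects a new piece, so the process stops after some number $k$ of steps. The function $\chi=\chi_k$ satisfies $\chi\le\psi\le(1+\delta)\chi$. By Corollary 2.1, $Z=(1+\delta)^{-p}X_\chi$ satisfies

$$Z\preceq X\preceq(1+\delta)^{4n+2}Z.$$

Since $(1+\delta)^{-4n-2}\ge1-\varepsilon$, it is an $\varepsilon$-bracket. It has at most $k+1$ values.

*Counting pieces.* Renumber so that $\ell_j(\theta)=1-b_j+z_j\cdot\theta$, and write $\theta_j=\rho_ju_j$ with $|u_j|=1$. The sets from which the $\theta_j$ are chosen decrease and omit $0$, so $0<\rho_1\le\rho_2\le\cdots$. For $i<j$,

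$$\ell_j(\theta_j)-\ell_i(\theta_j)\ge\tfrac\delta2\psi(\theta_j)\ge\eta\rho_j.\tag{3.4}$$

Also $0\le b_j/\rho_j\le z_j\cdot u_j\le R$, because $\psi(\theta_j)\ge1$.

Let $B_j$ be the ball with center $z_j$ and radius $2R-b_j/\rho_j\in[R,2R]$. The maximum of $u_j\cdot x$ on $B_j$ is $t_j=z_j\cdot u_j+2R-b_j/\rho_j$. For $i<j$, its maximum on $B_i$ is

$$z_i\cdot u_j+2R-\frac{b_i}{\rho_i}\le z_i\cdot u_j+2R-\frac{b_i}{\rho_j}\le t_j-\eta,$$

by (3.4). The caps $\{x\in B_j:u_j\cdot x>t_j-\eta\}$ are therefore pairwise disjoint.

All these caps lie in the ball of radius $3R$. Each contains a cone of height $\eta$ and base radius $\sqrt{\eta R}$. Let $\kappa_n$ be the volume of the unit ball, and note that $\kappa_n\le2\kappa_{n-1}$. Comparing volumes,

$$k\le\frac{n\kappa_n(3R)^n}{\kappa_{n-1}\,\eta\,(\eta R)^{(n-1)/2}}\le2n\,3^n\left(\frac R\eta\right)^{(n+1)/2}.$$

The theorem follows from $R/\eta\le24nM/\varepsilon$ and $n\le2^{(n+1)/2}$. □

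**Remarks 3.1**

(1) If $X$ is already finite, take $Y=X$. Then $Z$ is obtained by keeping some of the scenarios, possibly adding the mean, reweighting, and shrinking slightly toward the mean.

(2) Relation (3.1) also applies to each function $(\phi-t)_+$. The same $Z$ therefore brackets the conditional value-at-risk of every convex loss at every level, however extreme.

(3) By monotone approximation, (3.1) extends to proper lower semicontinuous convex $\phi$ with values in $(-\infty,\infty]$. So does (3.2), if $\phi$ has a subgradient at $X$ almost surely.

**Example 3.1** Let $\xi_1,\dots,\xi_T$ be independent, bounded and centered. Let the $f_t$ be jointly convex and the sets $S_t$ be nonempty, compact and convex. Define $V_{T+1}=0$,

$$V_t(x)=E\min_{y\in S_t}\{f_t(x,y,\xi_t)+V_{t+1}(y)\},\qquad v(\xi)=V_1(x_0).$$

Backward induction shows that $v$ is monotone for $\preceq$ in each stage, and that $\lambda\mapsto v(\lambda\xi)$ is convex. Let $Z_t$ be an $\varepsilon$-bracket of $\xi_t$, with $\varepsilon\le1/3$. Then

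$$v(Z)\le v(\xi)\le v\big(Z/(1-\varepsilon)\big)\le v(Z)+5\varepsilon\,\big(v(2\xi)-v(0)\big).$$

Indeed, the first three terms lie between $v((1-\varepsilon)\xi)$ and $v(\xi/(1-\varepsilon))$. The corresponding interval of $\lambda$ has length at most $5\varepsilon/2$, and the slope on it is at most $2(v(2\xi)-v(0))$. The branching of the two scenario trees depends on neither $T$ nor the costs. □

## 4. COMPARISONS WITH OTHER FINITE BOUNDS

We now show that no choice of points and weights improves the exponent, even for the weaker requirement (3.2). From here on, $c_n$ and $C_n$ are positive constants depending only on $n$.

**Theorem 4.1** *For every $n$ and $0<\varepsilon\le1/16$, there is a centered, finitely supported $X$ with $M\le8n$ and*

$$N_\nabla(X,\varepsilon)\ge c_n\,\varepsilon^{-(n+1)/2}.$$

**Proof.** Let $U=-U$ be a maximal symmetric set of unit vectors with $u\cdot u'\le1-16\varepsilon$ for distinct $u,u'$. By maximality, $|U|\ge c_n\varepsilon^{-(n-1)/2}$. Put

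$$m=\lfloor1/(8\varepsilon)\rfloor,\qquad\rho_k=(1-4\varepsilon)^{-k}\in[1,2]\quad(0\le k\le m),\qquad\tau=\frac{\varepsilon^2}{8m|U|^2}.$$

Give probability $\tau^k$ to each point $\rho_ku$, for $1\le k\le m$ and $u\in U$. Divide the remaining probability, which is at least $1/2$, equally among the $2n$ signed coordinate vectors. Then $R\le2$, $r\ge1/(4n)$, and

$$P(|X|>\rho_k)\le2|U|\tau^{k+1}.$$

Let $Z$ satisfy (3.2) and have $N\le m|U|$ values. We show that $N=m|U|$. Note that $|Z|\le2$, because $Z\preceq X$.

Fix $k\ge1$ and $u\in U$, and take $\phi(x)=(u\cdot x-(1-3\varepsilon)\rho_k)_+$. This function vanishes near every support point of norm at most $\rho_k$, except $\rho_ku$. Therefore

$$E\phi(X)\ge3\varepsilon\rho_k\tau^k,\qquad\Gamma(\phi)\le\rho_k\tau^k+4|U|\tau^{k+1},$$

and (3.2) gives $E\phi(Z)\ge\varepsilon\tau^k$. Since $\phi(Z)\le2$, some value $z$ with $\phi(z)>0$ has probability $q\ge\varepsilon\tau^k/(2N)$.

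Next, $q(|z|-\rho_k)_+\le E(|X|-\rho_k)_+\le2|U|\tau^{k+1}$. By the choice of $\tau$, this gives $|z|\le\rho_k+\varepsilon/2$. So $Z$ has a value in

$$C(k,u)=\{x:\ |x|\le(1+\varepsilon/2)\rho_k,\ \ u\cdot x>(1-3\varepsilon)\rho_k\}.$$

These $m|U|$ sets are disjoint. For different $k$, the norms of their points differ, since $(1+\varepsilon/2)(1-4\varepsilon)<1-3\varepsilon$. For the same $k$ and $u\ne u'$, use this inequality together with $|u+u'|\le2(1-4\varepsilon)$. □

**Theorem 4.2** *If $X$ is centered, with a bounded density and a finite second moment, then $N_\nabla(X,\varepsilon)\ge c(X)\,\varepsilon^{-n/2}$ for some $c(X)>0$.*

**Proof.** This is the standard quantization argument. Let $Z$ satisfy (3.2) and have values $z_1,\dots,z_N$. Apply the first inequality of (3.2) to $\max_i(2z_i\cdot x-|z_i|^2)$ and the second to $|x|^2$. This gives

$$E\min_i|X-z_i|^2\le E|X|^2-E|Z|^2\le2\varepsilon E|X|^2.$$

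If the density is at most $L$, then $N$ balls of radius $(2NL\kappa_n)^{-1/n}$ carry probability at most $1/2$. So the left side is at least $\frac12(2NL\kappa_n)^{-2/n}$. □

## 5. REFINING THE BOUNDS FOR REGULAR DISTRIBUTIONS

The distribution in Theorem 4.1 has outer layers of extremely small probability. A mild condition that excludes such layers removes the extra factor $\varepsilon^{-1/2}$.

Let $h$ be the support function of the support of $X$. For $0<s\le1$, let $\omega(s)$ be the least $\omega\ge0$ such that

$$P\big(u\cdot X\ge h(u)-\omega\big)\ge s\quad\text{for all unit }u.$$

**Theorem 5.1** *Let $X$ be bounded and centered, with $r>0$. Suppose that*

$$S=\sum_{k\ge0}\big(\omega(2^{-k})/R\big)^{1/2}<\infty.$$

*Then, for $0<\varepsilon<1$,*

$$N(X,\varepsilon)\le C_n(1+S)(M/\varepsilon)^{n/2}.$$

**Proof.** Scale so that $R=1$. We keep the construction of Theorem 3.1 and count its pieces again. We write $\Delta$ for the difference between the quantities with indices $j$ and $i$, where $i<j$. We use the observation of Minty [1962] that $\Delta x\cdot\Delta y\ge\eta$ implies $|\Delta(x+y)|\ge2\sqrt\eta$.

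Put $\gamma_k=\omega(2^{-k})+2^{-k}$. This sequence decreases to $0$, and $\sum\sqrt{\gamma_k}\le S+4$.

For a unit vector $u$, the event $u\cdot Y\ge h(u)-\omega(2^{-k})-d$ has probability at least $2^{-k}$. By (3.3), it contains a value of $Y$ whose coefficient $b$ is at most $2^k$. Hence

$$\psi(\rho u)\ge1+\rho\,\big(h(u)-\gamma_k-d\big)\qquad(\rho\ge4^k).$$

Apply this at $\theta_j$, where $\psi=\ell_j$, and recall that $z_j\cdot u_j\le h(u_j)$ and $b_j\ge0$. If $\rho_j\ge4^k$, we get

$$b_j/\rho_j\le\gamma_k+d,\qquad h(u_j)-z_j\cdot u_j\le\gamma_k+d.\tag{5.1}$$

Let $k_0$ be the first $k$ with $\gamma_k\le d=\eta/8$. We distinguish three ranges of $\rho_j$.

(i) *$\rho_j<1$.* For $i<j$ we have $\ell_j(\theta_i)\le\ell_i(\theta_i)$. Together with (3.4) and $\psi\ge1$, this gives $\Delta z\cdot\Delta\theta\ge\delta/2\ge\eta$. The points $z_j+\theta_j$ lie in the ball of radius $2$, so there are at most $C_n\eta^{-n/2}$ such indices.

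(ii) *$\rho_j\ge4^{k_0}$.* For two such indices, (3.4) and (5.1) give

$$\Delta z\cdot u_j\ge\eta-b_i/\rho_i\ge3\eta/4,\qquad\Delta z\cdot u_i\le h(u_i)-z_i\cdot u_i\le\eta/4.$$

Thus $\Delta z\cdot\Delta u\ge\eta/2$. The points $z_j+u_j$ lie in the ball of radius $2$, so again there are at most $C_n\eta^{-n/2}$ indices.

(iii) *$4^k\le\rho_j<4^{k+1}$, where $0\le k<k_0$.* Divide these indices into $2n$ classes, according to the position and sign of a coordinate of $\theta_j$ of largest absolute value. By symmetry, consider the class where it is the first coordinate and is positive.

Write $\theta_j=\sigma_j(1,v_j)$, with $v_j\in[-1,1]^{n-1}$ and $\rho_j/\sqrt n\le\sigma_j\le\rho_j$. Let $z_j'$ consist of the last $n-1$ coordinates of $z_j$. Divide (3.4) by $\sigma_j$, divide $\ell_j(\theta_i)-\ell_i(\theta_i)\le0$ by $\sigma_i$, and subtract. The first coordinates cancel, leaving

$$\Delta z'\cdot\Delta v-\Delta b\,\Delta(1/\sigma)\ge\eta.$$

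With $\lambda=4^k\sqrt{\gamma_k}$, the points

$$\big(z_j'+v_j,\ \ \lambda/\sigma_j-b_j/\lambda\big)\in\mathbb R^n$$

are therefore $2\sqrt\eta$-separated.

By (5.1) and $d<\gamma_k$, we have $0\le b_j/\lambda\le8\sqrt{\gamma_k}$. Also $0<\lambda/\sigma_j\le\sqrt{n\gamma_k}$. So the points lie in the product of $[-2,2]^{n-1}$ and an interval of length $(8+\sqrt n)\sqrt{\gamma_k}$. As $\gamma_k>\eta/8$, their number is at most $C_n\eta^{-n/2}\sqrt{\gamma_k}$.

Summing over $k$ and the three ranges gives at most $C_n(1+S)\eta^{-n/2}$ pieces. Finally, $\eta=\varepsilon/((16n+8)M)$. □

**Corollary 5.1** *Let $X$ be centered and supported on a convex body $K$. Suppose that it has a bounded density which is at least $c\operatorname{dist}(x,\partial K)^m$ on $K$, for some $c>0$ and $m\ge0$. Then $N(X,\varepsilon)$ and $N_\nabla(X,\varepsilon)$ are of exact order $\varepsilon^{-n/2}$. If $X$ is uniform on $K$, then $N(X,\varepsilon)\le C_n\varepsilon^{-n/2}$, with a constant independent of $K$.*

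**Proof.** A cap of $K$ of depth $t\le2R$ contains a homothetic copy of $K$ with ratio $t/(2R)$. Its probability is thus at least a constant times $t^{n+m}$, so $S<\infty$. Apply Theorems 5.1 and 4.2.

In the uniform case, $\omega(s)\le2Rs^{1/n}$, so $S\le C_n$. Since the centroid is $0$, we have $-K\subset nK$. John's theorem for $K\cap-K$ gives a linear image of $K$ lying between the balls of radii $1$ and $n^{3/2}$ about $0$. For this image, $M\le C_n$. □

**Example 5.1** Example 4.2 of Birge and Teboulle has $\phi(x)=-\ln(1-x^2)$ and density $\frac32(1-x^2)$ on $[0,1]$. The Edmundson–Madansky and Ben-Tal–Hochman upper bounds are infinite. After centering at the mean $3/8$, their values $E[X\phi'(X)]=1$ and $E\phi'(X)=3/2$ give $\Gamma(\phi)=7/16$. By Corollary 5.1 and Remarks 3.1(3), $O(\varepsilon^{-1/2})$ points chosen without knowledge of $\phi$ enclose $E\phi(X)$ in an interval of length $7\varepsilon/16$. □

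## 6. THE NORMAL DISTRIBUTION

If $X$ is unbounded, finitely many values of $\phi$ give no upper bound on $E\phi(X)$. Indeed, any multiple of the distance to the convex hull of the evaluation points vanishes at all of them. For the normal distribution, the single number $\Gamma(\phi)$ supplies the missing information.

**Theorem 6.1** *If $X$ is a nondegenerate centered normal vector in $\mathbb R^n$, then for $0<\varepsilon<1$,*

$$c_n\varepsilon^{-(n+1)/2}\le N_\nabla(X,\varepsilon)\le C_n\varepsilon^{-(n+1)/2}.$$

**Proof.** We may assume that $X$ is standard and that $\varepsilon\le1/(2n)$.

*Upper bound.* Write $X=\rho U$, where $U$ is uniform on the sphere and $\rho$ is independent of $U$, with density $f(s)=c\,s^{n-1}e^{-s^2/2}$.

The potential $\psi=1+|\theta|$ has $X_\psi=U$ in law. Let $\chi=1+\max_zz\cdot\theta$, where $z$ runs over a $\sqrt\delta$-net of the sphere and $\delta=\varepsilon/(4n+2)$. Then $\chi\le\psi\le(1+\delta)\chi$. By Corollary 2.1, $U$ has an $\varepsilon$-bracket $V$ with at most $C_n\varepsilon^{-(n-1)/2}$ values.

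Divide $[0,\infty)$ into $\lceil1/\varepsilon\rceil$ consecutive intervals of length $\sqrt\varepsilon$ and one half-line. Let $\hat\rho$ be the conditional mean of $\rho$ given its interval. We claim that for every nondecreasing convex $g$ on $[0,\infty)$,

$$Eg(\rho)\le Eg(\hat\rho)+2\varepsilon E[\rho g'(\rho)].\tag{6.1}$$

Up to a constant, $g$ is a positive mixture of the functions $(s-t)_+$, $t\ge0$, so it suffices to treat these. Put $Q=E[\rho;\rho>t]$, which equals $E[\rho g'(\rho)]$ for such a function. Only the interval containing $t$ contributes to $Eg(\rho)-Eg(\hat\rho)$. There are two cases.

- If that interval is bounded, note that $f(s)\le\int_s^\infty\sigma f(\sigma)\,d\sigma\le Q$ for $s\ge t$. The contribution is at most $\int_t^{t+\sqrt\varepsilon}(s-t)f(s)\,ds\le\varepsilon Q/2$.
- Otherwise $t^2\ge1/\varepsilon\ge2n$, and $f'/f\le-t/2$ on $[t,\infty)$. The contribution is at most $E(\rho-t)_+\le(2/t)P(\rho>t)\le2\varepsilon Q$.

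This proves (6.1).

Take $Z=\hat\rho V$ with independent factors. Then $Z\preceq\hat\rho U\preceq X$. Given $\phi$, the function $g(s)=E\phi(sU)$ is convex and nondecreasing on $[0,\infty)$, and $E[\rho g'(\rho)]=\Gamma(\phi)$. Apply (6.1) to $s\mapsto g((1-\varepsilon)s)$, whose derivative is at most $g'$:

$$E\phi(Z)\ge Eg((1-\varepsilon)\hat\rho)\ge E\phi((1-\varepsilon)X)-2\varepsilon\Gamma(\phi)\ge E\phi(X)-3\varepsilon\Gamma(\phi).$$

So $Z$ is a gradient $3\varepsilon$-bracket with at most $C_n\varepsilon^{-(n+1)/2}$ values.

*Lower bound.* Let $Z$ satisfy (3.2), with values $z_1,\dots,z_N$ and probabilities $q_i$. For an absolute constant $C$,

$$q_i\le Ce^{-|z_i|^2/2}/(1+|z_i|).\tag{6.2}$$

This is trivial if $|z_i|\le2$. If $s=|z_i|>2$, apply $Z\preceq X$ to $(z_i\cdot x/s-t)_+$ with $t=s-1/s$. This gives $q_i/s\le e^{-t^2/2}/t^2$, and (6.2) follows from $t^2\ge s^2-2$ and $t\ge3s/4$.

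For $\phi(x)=e^{\theta\cdot x}$ we have $E\phi(X)=e^{|\theta|^2/2}$ and $\Gamma(\phi)=|\theta|^2e^{|\theta|^2/2}$. If $|\theta|\le T:=(2\varepsilon)^{-1/2}$, then (3.2) and (6.2) give

$$\frac12\le C\sum_i\frac{e^{-|\theta-z_i|^2/2}}{1+|z_i|}.$$

Multiply by $|\theta|$, use $|\theta|\le(1+|z_i|)(1+|\theta-z_i|)$ on the right, and integrate over $|\theta|\le T$. The result is $c_nT^{n+1}\le C_nN$. □

## 7. CONCLUSIONS

A bounded distribution can be replaced, for all convex functions at once, by a finite one that differs from it by no more than a dilation $1-\varepsilon$. In fixed dimension and for bounded aspect ratio, the worst-case number of points is of order $\varepsilon^{-(n+1)/2}$. For the regular densities of Corollary 5.1 it is of order $\varepsilon^{-n/2}$. The gradient moment of Birge and Teboulle measures the resulting error, and it continues to do so for the normal distribution, where function values alone give no upper bound.

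The exponents of $\varepsilon$ are sharp. We have not determined the best dependence on $n$ and $M$, and we make no claim about the running time of the construction.
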